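# Diffusion and Jump Bridges for Time Series Generation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Pfohl, Chemseddine, Hagemann, Steidl, Wald and Jahn that a Gaussian path between two observations is generated both by a diffusion and by a pure jump process. For the diffusion, the theorem reduces to one scalar identity. For the jump process, a single use of Fubini's theorem identifies the marginals and excludes explosion at the same time. We also derive the closed-form Kullback–Leibler loss by one computation that covers all dimensions.

## 1. Introduction

Generative models for irregularly observed time series can be trained without simulation by matching the generators of explicit bridges between consecutive observations. Trajectory flow matching [12] uses Brownian bridges, whose drift is singular at the terminal time. Building on generator matching [6], Pfohl et al. [10] smooth the endpoints and add a jump bridge. Their main result [10, Theorem 3.3] states that both generators satisfy the Kolmogorov forward equation (KFE) for a given Gaussian path and yield Markov processes with these marginals.

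The proof in [10] expands the time derivative of the density, the divergence of its flux and its Laplacian, compares terms, and then evaluates the jump integral. Shorter checks of the KFE are available. Linear SDEs with prescribed Gaussian marginals are standard, see [9, Appendix C.2], and a version with matrix-valued noise is used in [11]. Jump kernels built from the positive and negative parts of the time derivative of a density appear in [6, 8].

The KFE is only half of the statement, however. The jump rates are unbounded, so one still has to show that the jumps do not accumulate and that the process follows the given solution of the KFE. This step is not carried out in [10]. In generator matching it rests on regularity assumptions [6], see also [2, Remark 3.3]. The closest complete argument we know is due to Georgii and Tumulka [5, Lemmas 5–8], who treat countable state spaces and allow singular rates. They expand the law of the process in the number of jumps, show that it is the minimal solution of an integral equation, dominate it by the prescribed law, and bound the expected number of jumps. A stationary counterpart is given in [1].

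In this paper, we replace these four steps by one identity. We pair the prescribed density with expectations of the process killed at its explosion time and observe that the pairing is constant in time. Pairing forward and backward equations is a classical route to uniqueness [3, Chapter 4]. The point here is that it can be done before non-explosion is known, and then proves it.

**Contributions.**

- We prove [10, Theorem 3.3] in full, on arbitrary time intervals and including the construction of both processes (Theorem 3.1). The proof needs no spatial derivative of the density, no series or minimality argument, no estimate on the number of jumps, and no uniqueness theorem for the KFE. We claim no novelty for solving the linear SDE or for the form of the jump kernel.
- We rederive the closed-form loss [10, Theorems 3.5 and 3.6] in Theorems 3.2 and 3.3. A classical identity for noncentral chi-square laws [7] replaces the separate computations for $d=1$ and $d=2$ and works for every $d$.

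The proofs are collected in Appendix A. They use no result of [10].

## 2. Problem Setting

Fix observations $x_0,x_1\in\mathbb R^d$, a noise level $\eta>0$ and a smoothing parameter $\rho\ge0$. For $t\in[0,1]$, the prescribed marginals are
$$
P_t:=\mathcal N(m_t,\tau_tI_d),\qquad m_t:=(1-t)x_0+tx_1,\qquad \tau_t:=\eta^2t(1-t)+\rho^2,
$$
with densities $p_t$. If $\rho=0$, then $P_0$ and $P_1$ are Dirac measures, and statements about densities and generators refer to $0<t<1$. We write $\langle p,f\rangle:=\int pf\,\mathrm dx$ and $r^\pm:=\max(0,\pm r)$.

## 3. Constructing the Interpolating Markov Process

### 3.1. Generators of Markov Processes

A Markov process $Y$ has generator $\mathcal L_t$ if
$$
\mathcal L_tf(x)=\lim_{h\downarrow0}\frac{\mathbb E[f(Y_{t+h})\mid Y_t=x]-f(x)}{h}
$$
for all test functions $f$. The KFE reads $\partial_t\langle p_t,f\rangle=\langle p_t,\mathcal L_tf\rangle$. We take $f\in C_b^2(\mathbb R^d)$ for diffusions, and all bounded measurable $f$ for jump processes.

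An intensity $\lambda_t(x)\geq 0$ and probability densities $J_t$ define a *hold-and-jump process* as follows. Started in $x$ at time $s$, it stays there until a time $T$ with
$$
\mathbb P(T>r)=\exp\Big(-\int_s^r\lambda_v(x)\,\mathrm dv\Big).
$$
It then moves to a sample from $J_T$ and starts afresh. If the jump times accumulate at a time $\zeta$, the process is sent to a cemetery state at that time. Otherwise we set $\zeta=\infty$.

Suppose that $\lambda$ and $J$ are jointly measurable and that $\sup_t\lambda_t(x)<\infty$ for each $x$. Then this process is Markov with a jointly measurable transition function [4, Theorem 2.2]. This standard fact expresses that the survival probability factorizes over adjacent intervals. It says nothing about $\zeta$ or the marginals.

### 3.2. Conditional Generators for Interpolation

**Theorem 3.1** ([10, Theorem 3.3]). *Both generators below satisfy the KFE for $(p_t)_t$. Each is the generator of a Markov process $Y$ in $\mathbb R^d$ with $Y_t\sim P_t$ for all $t\in[0,1]$.*

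*(i) The diffusion generator is*
$$
\mathcal L_t^{\rm Diff}f=\nabla f^{\mathsf T}u_t+\frac{\eta^2}{2}\Delta f,\qquad u_t(x):=x_1-x_0-\frac{\eta^2t}{\tau_t}(x-m_t).
$$
*Its process solves $\mathrm dY_t=u_t(Y_t)\,\mathrm dt+\eta\,\mathrm dW_t$, where $Y_0\sim\mathcal N(x_0,\rho^2I_d)$ is independent of the Brownian motion $W$.*

*(ii) The jump generator has the kernel $q_t(y,x)=\lambda_t(x)J_t(y)$, that is,*
$$
\mathcal L_t^{\rm Jump}f(x)=\lambda_t(x)\big(\langle J_t,f\rangle-f(x)\big),\qquad \lambda_t:=\xi_t^-,\qquad J_t:=\frac{\xi_t^+p_t}{c_t},\qquad c_t:=\langle p_t,\xi_t^+\rangle,
$$
*where*
$$
\xi_t(y):=\frac{\tau_t'}{2\tau_t}\Big(\frac{\|y-m_t\|^2}{\tau_t}-d\Big)+\frac{(y-m_t)^{\mathsf T}m_t'}{\tau_t}.\tag{3.1}
$$
*We have $c_t>0$ except when $t=1/2$ and $x_0=x_1$. In that case $\lambda_t\equiv0$, and we take $J_t:=\mathcal N(0,I_d)$.*

*(iii) For $\rho=0$, the drift in (i) is $u_t(x)=(x_1-x)/(1-t)$, and the solution of the SDE is the Brownian bridge with noise level $\eta$ from $x_0$ to $x_1$.*

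Here $m_t'=x_1-x_0$ and $\tau_t'=\eta^2(1-2t)$. For $\tau_t'\neq0$, formula (3.1) takes the form used in [10],
$$
\xi_t(y)=\frac{\tau_t'}{2\tau_t}\big(\|z\|^2+2a_t^{\mathsf T}z-d\big),\qquad z:=\frac{y-m_t}{\sqrt{\tau_t}},\qquad a_t:=\frac{\sqrt{\tau_t}}{\tau_t'}\,m_t'.\tag{3.2}
$$

### 3.3. Loss Functions

Let $\rho>0$. In [10], the jump kernel is fitted by scaled Gaussians with respect to $\mathrm{KL}(p,q):=\int\big(p\log(p/q)-p+q\big)\,\mathrm dy$. The loss depends on $J_t$ through its mean $\mu^J$ and its covariance matrix $\Sigma^J$. The latter is positive definite because $J_t$ is a density.

**Theorem 3.2** ([10, Theorem 3.5]). *As a function of $\lambda>0$, $\mu\in\mathbb R^d$ and positive definite $\Sigma$, the divergence $\mathrm{KL}\big(q_t(\cdot,x),\lambda\mathcal N(\mu,\Sigma)\big)$ equals a constant plus*
$$
\lambda+\frac{\lambda_t(x)}2\Big(\log\det\Sigma-2\log\lambda+\operatorname{tr}(\Sigma^{-1}\Sigma^J)+(\mu^J-\mu)^{\mathsf T}\Sigma^{-1}(\mu^J-\mu)\Big).
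$$
*If $\lambda_t(x)>0$, its unique minimizer is $(\lambda_t(x),\mu^J,\Sigma^J)$.*

To state the moments, let $\chi_k^2(\nu)$ denote a noncentral chi-square variable, that is, $\|V\|^2$ for $V\sim\mathcal N(b,I_k)$ with $\|b\|^2=\nu$.

**Theorem 3.3.** *Let $d\geq1$ and $\tau_t'\ne0$. Put $a:=a_t$, $R:=\|a\|^2+d$, $\varepsilon:=\operatorname{sign}\tau_t'$ and*
$$
G_k:=\mathbb P\big(\varepsilon(\chi_k^2(\|a\|^2)-R)>0\big),\qquad H_k:=\varepsilon\big(kG_{k+2}+\|a\|^2G_{k+4}-RG_k\big).
$$
*Then*
$$
\mu^J=m_t+\sqrt{\tau_t}\Big(\frac{H_{d+2}}{H_d}-1\Big)a,\qquad
\Sigma^J=\tau_t\frac{H_{d+2}}{H_d}I_d+\tau_t\Big(\frac{H_{d+4}}{H_d}-\frac{H_{d+2}^2}{H_d^2}\Big)aa^{\mathsf T}.
$$
*If $\tau_t'=0$ and $x_0\ne x_1$, then, with $n:=(x_1-x_0)/\|x_1-x_0\|$,*
$$
\mu^J=m_t+\sqrt{\pi\tau_t/2}\;n,\qquad \Sigma^J=\tau_t\big(I_d+(1-\pi/2)\,nn^{\mathsf T}\big).
$$

**Remark 3.4.** For odd $d$, these formulas reduce to error functions and exponentials, as in [10, Theorem A.1] for $d=1$. For $d=2$, they replace the radial integrals of [10, Theorem A.2]. After the midpoint, those integrals need the sign $\varepsilon=-1$ inside the positive part. For example, $d=2$ and $x_0=x_1$ give $\Sigma^J=3\tau_tI_2$ for $t<1/2$, but $\Sigma^J=(3-\mathrm e)\tau_tI_2$ for $t>1/2$.

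## 4. Conclusions

The diffusion bridge comes from an integrating factor for the variance. For the jump bridge, the KFE holds for every bounded measurable function, so it can be tested against expectations of the killed process. This gives the marginals and non-explosion together. The argument applies to other smooth paths of positive densities whose time derivatives have a common integrable bound. We have not revisited the aggregation of bridges or the stability estimate of [10], which are separate results.

## Appendix A. Proofs from Section 3 and General Interpolation Times

As in [10, Appendix A], we work on an arbitrary interval $[t_0,t_1]$, with
$$
m_t:=x_0+\frac{t-t_0}{t_1-t_0}(x_1-x_0),\qquad \tau_t:=\eta^2\frac{(t-t_0)(t_1-t)}{t_1-t_0}+\rho^2,
$$
$$
u_t(x):=m_t'-\beta_t(x-m_t),\qquad \beta_t:=\frac{\eta^2-\tau_t'}{2\tau_t}=\frac{\eta^2(t-t_0)}{(t_1-t_0)\tau_t}.
$$
Formulas (3.1) and (3.2) are kept, and the midpoint of the interval replaces $1/2$. For $[t_0,t_1]=[0,1]$ we recover the objects of Section 3.

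### A.1. Proof of Theorem 3.1

Assume first that $\rho>0$.

**Part (i).** Let $A_t:=\exp\int_{t_0}^t\beta_s\,\mathrm ds$. The SDE and the definition of $\beta_t$ are equivalent to
$$
\mathrm d\big(A_t(Y_t-m_t)\big)=\eta A_t\,\mathrm dW_t\qquad\text{and}\qquad (A_t^2\tau_t)'=\eta^2A_t^2,
$$
respectively. By the first equation, $A_t(Y_t-m_t)$ is a centered Gaussian process with independent increments. By the second, its covariance is $A_t^2\tau_tI_d$. Hence $Y$ is Markov and $Y_t\sim P_t$.

For $f\in C_b^2$, Itô's formula gives
$$
\mathbb E f(Y_t)-\mathbb Ef(Y_s)=\int_s^t\mathbb E\,\mathcal L^{\rm Diff}_rf(Y_r)\,\mathrm dr,
$$
and the same holds for the solution started in $Y_s=x$. The integrands are continuous in $r$, so differentiation in $t$ yields the KFE and the generator.

**Part (ii).** We write $\mathcal L_t=\mathcal L_t^{\rm Jump}$.

*The KFE.* Differentiating $\log p_t(y)=-\frac d2\log(2\pi\tau_t)-\|y-m_t\|^2/(2\tau_t)$ in $t$ gives (3.1). Thus $\partial_tp_t=\xi_tp_t$. Since $\tau_t\geq\rho^2$ and the interval is compact, there is a constant $C$ with
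$$
|\partial_tp_t(y)|\le C\mathrm e^{-\|y\|^2/C}\qquad\text{for all }t,y.\tag{A.1}
$$
We may therefore differentiate under the integral. From $\langle p_t,1\rangle=1$ we get $\langle p_t,\xi_t^-\rangle=\langle p_t,\xi_t^+\rangle=c_t$. So $c_t=0$ exactly when the polynomial $\xi_t$ vanishes identically, that is, when $\tau_t'=0$ and $m_t'=0$. In every case $c_tJ_t=\xi_t^+p_t$, and for all bounded measurable $f$,
$$
\langle p_t,\mathcal L_tf\rangle=c_t\langle J_t,f\rangle-\langle\xi_t^-p_t,f\rangle=\langle\partial_tp_t,f\rangle.\tag{A.2}
$$

*The marginals.* Let $Y$ be the hold-and-jump process of Section 3.1. The conditions stated there hold, since $\lambda_t(x)$ is continuous in $(t,x)$ and $c_t$ is continuous in $t$. Fix $t$ and a bounded measurable $f$. For the process started in $x$ at time $s\le t$, put
$$
g_s(x):=\mathbb E_{s,x}\big[f(Y_t)\mathbf 1_{\{t<\zeta\}}\big].
$$
Then $|g_s|\le\|f\|_\infty$ and $g_t=f$. With $\Lambda_s:=\int_{t_0}^s\lambda_r\,\mathrm dr$, conditioning on the first jump gives
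$$
\mathrm e^{-\Lambda_s(x)}g_s(x)=\mathrm e^{-\Lambda_t(x)}f(x)+\int_s^t\mathrm e^{-\Lambda_r(x)}\lambda_r(x)\langle J_r,g_r\rangle\,\mathrm dr.\tag{A.3}
$$
So $s\mapsto g_s(x)$ is absolutely continuous, with derivative $-\mathcal L_sg_s(x)$ almost everywhere. By the product rule, at every point $x$,
$$
p_tf-p_sg_s=\int_s^t\big(g_r\,\partial_rp_r-p_r\,\mathcal L_rg_r\big)\,\mathrm dr.
$$
Since $\lambda_rp_r\le|\partial_rp_r|$, the integrand is bounded by $3\|f\|_\infty|\partial_rp_r|$. By (A.1) and Fubini's theorem, we may integrate over $x$ first. For each $r$, the result is zero by (A.2) with the test function $g_r$. Hence
$$
\boxed{\langle p_s,g_s\rangle=\langle p_t,f\rangle.}\tag{A.4}
$$
Take $s=t_0$ and $Y_{t_0}\sim P_{t_0}$. For $f=1$ and $t=t_1$, identity (A.4) says that $Y$ does not explode. For general $f$ and $t$, it says that $Y_t\sim P_t$.

*The generator.* It remains to check the defining limit at every $(s,x)$. For $f=1$, (A.4) gives $g_r=1$ almost everywhere for each $r$, and then (A.3) gives $g_s(x)=1$. So no starting point leads to explosion. For general $f$, the difference quotient is therefore
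$$
\frac{g_s(x)-f(x)}{t-s}=\frac1{t-s}\int_s^t\lambda_r(x)\big(\langle J_r,g_r\rangle-g_r(x)\big)\,\mathrm dr.
$$
Let $t\downarrow s$. If $\lambda_s(x)=0$, the quotient tends to $0=\mathcal L_sf(x)$. Otherwise $c_s>0$, so $J_r\to J_s$ in $L^1$ by (A.1). Moreover, $\sup_{s\le r\le t}|g_r-f|\le2\|f\|_\infty(\Lambda_t-\Lambda_s)\to0$ pointwise. By dominated convergence, the limit is again $\mathcal L_sf(x)$.

**Part (iii) and the case $\rho=0$.** Now $\beta_t=1/(t_1-t)$. Since $m_t+(t_1-t)m_t'=x_1$, we obtain $u_t(x)=(x_1-x)/(t_1-t)$. The proof of (i) applies on $[t_0,t_1)$ with $A_t=(t_1-t_0)/(t_1-t)$. For $s\le t$, it gives
$$
\operatorname{Cov}(Y_s,Y_t)=\frac{A_s\tau_s}{A_t}I_d=\eta^2\frac{(s-t_0)(t_1-t)}{t_1-t_0}I_d.
$$
Thus $Y$ is the Brownian bridge, and it extends continuously by $Y_{t_1}=x_1$.

The proof of (ii) applies on each compact subinterval of $(t_0,t_1)$. The resulting Markov processes share their transition function and their marginals, so Kolmogorov's extension theorem combines them into one process on $(t_0,t_1)$. Adding the deterministic values $Y_{t_0}=x_0$ and $Y_{t_1}=x_1$ preserves the Markov property. ∎

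### A.2. Proof of Theorem 3.2

This is the usual moment-matching argument. The terms of the divergence that involve the parameters are
$$
\lambda-\lambda_t(x)\log\lambda-\lambda_t(x)\big\langle J_t,\log\mathcal N(\mu,\Sigma)\big\rangle.
$$
The remaining terms are finite because $J_t$ is bounded by a multiple of a Gaussian density. Integrating the quadratic polynomial $\log\mathcal N(\mu,\Sigma)$ against $J_t$ gives the stated formula.

Only $\mu^J$ and $\Sigma^J$ enter, so the loss differs by a constant from $\mathrm{KL}\big(\lambda_t(x)\mathcal N(\mu^J,\Sigma^J),\lambda\mathcal N(\mu,\Sigma)\big)$. This is non-negative and vanishes exactly when its two arguments coincide. ∎

### A.3. Proof of Theorem 3.3

Let $h$ be measurable and of polynomial growth, let $V\sim\mathcal N(b,I_k)$, and put $h_j:=\mathbb E\,h(\chi_j^2(\|b\|^2))$. We use the classical identities [7]
$$
\mathbb E\big[Vh(\|V\|^2)\big]=h_{k+2}\,b,\qquad \mathbb E\big[VV^{\mathsf T}h(\|V\|^2)\big]=h_{k+2}I_k+h_{k+4}\,bb^{\mathsf T}.\tag{A.5}
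$$
To derive them, recall that $\chi_k^2(\nu)$ is a mixture of the central laws $\chi^2_{k+2j}(0)$ with Poisson$(\nu/2)$ weights. Thus
$$
\Phi_k(\nu):=\mathrm e^{\nu/2}\,\mathbb E\,h(\chi_k^2(\nu))=\sum_{j\ge0}\frac{(\nu/2)^j}{j!}\,\mathbb E\,h(\chi_{k+2j}^2(0))
$$
satisfies $2\Phi_k'=\Phi_{k+2}$. Also $\Phi_k(\|b\|^2)=\mathbb E\big[\mathrm e^{b^{\mathsf T}Z}h(\|Z\|^2)\big]$ for $Z\sim\mathcal N(0,I_k)$. Differentiating once and twice in $b$ and dividing by $\mathrm e^{\|b\|^2/2}$ gives (A.5).

Now let $\tau_t'\neq0$ and substitute $y=m_t+\sqrt{\tau_t}(v-a)$. Then $p_t$ becomes $\mathcal N(a,I_d)$, and the bracket in (3.2) becomes $\|v\|^2-R$. Hence $J_t$ becomes $\mathcal N(a,I_d)$ reweighted by $h(\|v\|^2)/h_d$, where $h(r):=(\varepsilon(r-R))^+$. By (A.5), the first two moments of $v$ are
$$
\frac{h_{d+2}}{h_d}\,a\qquad\text{and}\qquad\frac{h_{d+2}I_d+h_{d+4}\,aa^{\mathsf T}}{h_d}.
$$
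Next, apply the second identity of (A.5) in dimension $k$, with $\|b\|=\|a\|$, to the indicator of $\{r:\varepsilon(r-R)>0\}$. Taking the trace gives $h_k=\varepsilon(kG_{k+2}+\|a\|^2G_{k+4}-RG_k)=H_k$. The formulas for $\mu^J$ and $\Sigma^J$ follow.

If $\tau_t'=0$ and $x_0\ne x_1$, then $z=(y-m_t)/\sqrt{\tau_t}$ has density proportional to $(n^{\mathsf T}z)^+\mathrm e^{-\|z\|^2/2}$ under $J_t$. Its component along $n$ is Rayleigh distributed, with mean $\sqrt{\pi/2}$ and variance $2-\pi/2$. The orthogonal components are standard normal and independent of it. This gives the remaining formulas. ∎

For Remark 3.4, regard $G_k$ as a function of the noncentrality $\nu$ at fixed $R$. Then $G_1$ is the Gaussian probability of an interval or of its complement, and $2\Phi_k'=\Phi_{k+2}$ reads $G_{k+2}=G_k+2\,\partial_\nu G_k$. So every $G_k$ with odd $k$ is an explicit expression in error functions and exponentials, extended by continuity to $\nu=0$.
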